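# Chernoff Bounds with Exact Exponent and Confidence Sets for Extrinsic Means on Spheres, Projective Spaces and Stiefel Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** For i.i.d. data on a compact set $M$, let $D_M(p\|q)$ be the least relative entropy between two laws on $M$ with Euclidean means $p$ and $q$. In the sense of large deviations, its sublevel sets give the smallest confidence sets that use only the sample mean $\bar Z_n$. We calibrate them for all sample sizes, with thresholds that do not depend on $n$. The moment generating function of $nD_M(\bar Z_n\|\mathbf EZ)$ is at most that of a gamma variable, of shape $1$ on a sphere of any dimension and of shape $d$ on $\mathbb R\mathrm P^d$ and $\mathbb C\mathrm P^d$. Both results follow from a new dimension-free inequality for random vectors with only two moments. A different argument gives the exact exponent for random $N\times N$ matrices between $0$ and $I$, at a cost of the optimal order $N$ with an unspecified constant. This also covers Stiefel manifolds. For Grassmann manifolds of subspaces of a fixed dimension $m>1$ we obtain valid sets, but do not prove their optimality.

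## 1 Introduction and definitions

Directions, axes, shapes and orthonormal frames are recorded as points of a compact subset $M$ of a Euclidean space. Let $Z_1,\dots,Z_n$ be independent copies of a random element $Z$ of $M$, with Euclidean sample mean $\bar Z_n$. Write $\pi(q)$ for the set of points of $M$ nearest to $q$. The set of extrinsic population means is $\mu=\pi(\mathbf EZ)$.

Hotz and Kelma (2016) obtained confidence sets for $\mu$ that are valid for all $n$ and all distributions, by applying $\pi$ to a Chebyshev region around $\bar Z_n$. They found these sets too large for practical use. They asked for sharper multivariate inequalities, and for sets that reflect the sample covariance.

We ask how far their approach can be taken: what is the best inequality for $\bar Z_n$ if nothing but $M$ is known? A *common decomposition* of $p,q\in K=\operatorname{conv}M$ consists of finitely many points $v_j\in K$ and probability vectors $(a_j),(b_j)$ with $p=\sum a_jv_j$ and $q=\sum b_jv_j$. Define
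$$D_M(p\|q)=\inf\sum_j a_j\log\frac{a_j}{b_j},$$
the infimum being over all common decompositions. For $M=\{0,1\}$ this is the exponent in the inequality of Hoeffding (1963). We study the sets
$$\mathcal M_n(c)=\pi\bigl(\{q\in K:\ nD_M(\bar Z_n\|q)<c\}\bigr).\tag{1}$$
No procedure based on $\bar Z_n$ has a better exponent (Proposition 1). The problem is to find a valid threshold $c$. Covering arguments pay for the dimension of $K$, which for matrix data is quadratic in the size of the matrices.

For $\kappa>0$ and $\alpha\in(0,1)$, let $c(\kappa,\alpha)$ be the solution $c>\kappa$ of $(ec/\kappa)^\kappa e^{-c}=\alpha$. It satisfies
$$c(\kappa,\alpha)\le\log\tfrac1\alpha+\sqrt{2\kappa\log\tfrac1\alpha}+\kappa .$$
We prove that (1) covers all of $\mu$ with probability at least $1-\alpha$, for every $n$ and every law of $Z$, in the following cases.

| $M$ | threshold $c$ | result |
|---|---|---|
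| $S^k$, any $k$ | $c(1,\alpha)$ | Theorem 7 |
| $\mathbb R\mathrm P^d$, $\mathbb C\mathrm P^d$ | $c(d,\alpha)$ | Theorem 9 |
| all orthogonal projections of size $N$ | $\log\frac1\alpha+C\bigl(N+N^{1/3}\log^{2/3}\frac1\alpha\bigr)$ | Theorem 11 |
| orthonormal $m$-frames in $\mathbb R^k$ or $\mathbb C^k$ | the same, with $N=k+m$ | Corollary 13 |

Here $C$ is an absolute constant. The orders $1$, $d$ and $N$ in the first three rows cannot be improved (Proposition 2).

The first two rows come from Theorem 3, which requires neither boundedness nor independence. The last two are proved in Section 5 by a separate argument. Section 6 shows that on projective spaces the sets adapt to the sample covariance, and revisits the shape example of Hotz and Kelma.

## 2 Confidence sets for Euclidean and extrinsic means

Splitting each $v_j$ into points of $M$ shows that we may require $v_j\in M$ in the definition of $D_M$. An affine map from $\operatorname{conv}M$ into $\operatorname{conv}M'$ cannot increase the divergence. The function $D_M$ is Borel, because the minimum over decompositions of a fixed length is lower semicontinuous. Finally, (1) has coverage at least $1-\alpha$ as soon as
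$$\mathbf P\bigl(nD_M(\bar Z_n\|\mathbf EZ)\ge c\bigr)\le\alpha.\tag{2}$$
We begin with two limits on what can be achieved. Relative entropy is denoted by $\mathrm{KL}$.

**Proposition 1.** *Let $\mathcal C_n(\bar Z_n)$ cover $\mu$ with probability at least $1-e^{-n\varepsilon}$ under every law on $M$. If $D_M(p\|q)<\varepsilon$, then there is a law on $M$ with mean $p$ under which $\mathcal C_n(\bar Z_n)\supseteq\pi(q)$ with probability tending to one.*

*Proof.* Choose finitely supported laws $Q,P$ on $M$ with means $p,q$ and $\mathrm{KL}(Q\|P)<\varepsilon'<\varepsilon$. The event $E_n=\{\pi(q)\not\subseteq\mathcal C_n(\bar Z_n)\}$ has $P^n(E_n)\le e^{-n\varepsilon}$. By the law of large numbers,
$$Q^n(E_n)\le Q^n\Bigl(\log\tfrac{dQ^n}{dP^n}>n\varepsilon'\Bigr)+e^{n\varepsilon'}P^n(E_n)\to0.\qquad\square$$

For $\alpha=e^{-n\varepsilon}$, all thresholds in the table satisfy $c/n\to\varepsilon$. This is what we mean by an exact exponent.

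**Proposition 2.** *Let $y=(y_1,\dots,y_\kappa):K\to[0,1]^\kappa$ be affine, and let $y(M)$ contain $0$ and all standard basis vectors. If (2) holds for all $n$ and all laws on $M$, then $2c$ is at least the $(1-\alpha)$-quantile of $\chi^2_\kappa$.*

*Proof.* For small $t>0$, put $q_j=t^{2j}$. Let $y(Z)$ be the $j$-th basis vector with probability $q_j$, and $0$ otherwise. Define
$$\lambda_j=\frac{y_j(\bar Z_n)-q_j}{q_j},\qquad f=\sum_j\lambda_j(y_j-q_j),\qquad V=f(\bar Z_n)=\sum_j\lambda_j^2q_j .$$
Every law $P$ on $K$ with mean $\mathbf EZ$ satisfies $\int f\,dP=0$ and
$$\int f^2dP\le\sum_{j,l}|\lambda_j\lambda_l|\min(q_j,q_l)\le\frac{1+t}{1-t}V.$$
Since $\mathrm{KL}(Q\|P)\ge\int f\,dQ-\int(e^f-1)\,dP$, we get
$$D_M(\bar Z_n\|\mathbf EZ)\ge V\Bigl(1-\tfrac12e^{\|f\|_\infty}\tfrac{1+t}{1-t}\Bigr).$$
As $n\to\infty$, we have $\|f\|_\infty\to0$ in probability, and the limit law of $nV$ is stochastically larger than $(1-\sum q_j)\chi^2_\kappa$. Now let $t\to0$. $\square$

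Rescaled coordinates or diagonal entries give $\kappa=1,d,N,m$ in the four rows of the table.

We turn to the inequality that replaces Chebyshev's. For a finitely supported law $Q$ on $\mathbb C^k$, put
$$w=\binom1x,\qquad A=\int ww^*\,dQ(x),\qquad L(Q)=e_0^*(A\log A)e_0,$$
where $e_0$ is the first basis vector. Thus $L(Q)$ depends only on the mean and the covariance of $Q$. We write $\preceq$ for the positive semidefinite order.

**Theorem 3.** *Let $X_1,\dots,X_n$ be random vectors in $\mathbb C^k$ such that, conditionally on $X_1,\dots,X_{i-1}$,*
$$\mathbf EX_i=0,\qquad\mathbf EX_iX_i^*\preceq I,\qquad\mathbf E\|X_i\|^2\le\kappa .$$
*Their empirical law $Q_n$ satisfies*
$$\mathbf E\exp\bigl(\theta nL(Q_n)\bigr)\le(1-\theta)^{-\kappa},\qquad0<\theta<1.$$

For the proof, we need two descriptions of $L$. Since $e_0^*Ae_0=1$, the spectral theorem gives
$$L(Q)=\int_0^\infty\Bigl(\frac1{1+s}-\rho(s)\Bigr)ds,\qquad\rho(s)=e_0^*A(A+s)^{-1}e_0 .\tag{3}$$
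Minimising a quadratic form shows that
$$\rho(s)=\min_{\xi\in\mathbb C^{k+1}}\Bigl(\|\xi\|^2+\frac1s\int|1-\xi^*w|^2\,dQ\Bigr).\tag{4}$$
The second description compares $L$ with a product of linear forms.

**Proposition 4.** *If $Q$ is the empirical law of $x_1,\dots,x_n$ and $w_i=\binom1{x_i}$, then*
$$e^{nL(Q)}\le\max_{\|\xi\|=1}\prod_{i=1}^n|w_i^*\xi|^2 .$$

*Proof.* Call the maximum $S$. Take powers of $A$ on its range, which contains every $w_i$, and let them vanish on its kernel. The function
$$F(\zeta)=\prod_{i=1}^nw_i^*A^{\zeta/2}e_0$$
is entire and bounded on the strip $0\le\operatorname{Re}\zeta\le1$. Since $w_i^*e_0=1$, we have $F(0)=1$ and
$$2F'(0)=\sum_ie_0^*w_iw_i^*(\log A)e_0=nL(Q).$$
If $\operatorname{Re}\zeta=0$, then $\frac1n\sum_i|w_i^*A^{\zeta/2}e_0|^2=e_0^*Ae_0=1$. Hence $|F(\zeta)|\le1$, by the inequality of arithmetic and geometric means. If $\operatorname{Re}\zeta=1$, then $A^{\zeta/2}e_0$ is a unit vector, so $|F(\zeta)|^2\le S$.

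Hadamard's three-lines theorem gives $|F(t)|^2\le S^t$ for $0\le t\le1$. Both sides equal $1$ at $t=0$, and comparing their derivatives there proves the claim. $\square$

*Proof of Theorem 3.* Let $L_\theta$ and $\rho_\theta$ belong to the empirical law of the vectors $\sqrt\theta X_i$. We first show that $\theta L_1\le L_\theta$.

Let $\Gamma=\frac1n(X_i^*X_j)_{i,j}$ and $u=n^{-1/2}(1,\dots,1)^t$. Passing from $A$ to the Gram matrix gives $\rho_\theta(s)=u^*(uu^*+\theta\Gamma+s)^{-1}u$. By the Sherman–Morrison formula,
$$\rho_\theta(s)=\frac1{1+s+\theta g(s/\theta)},\qquad g(s)=\frac1{u^*(\Gamma+s)^{-1}u}-s\ge0 .$$
The Cauchy–Schwarz inequality gives $g'\ge0$, so $g(s/\theta)\ge g(s)$. Therefore
$$\frac1{1+s}-\rho_\theta(s)\ge\frac{\theta g(s)}{(1+s)(1+s+\theta g(s))}\ge\theta\Bigl(\frac1{1+s}-\rho_1(s)\Bigr),$$
and (3) yields $\theta L_1\le L_\theta$.

Next, equip polynomials with the Hilbert norm $\|\sum_\beta f_\beta\xi^\beta\|^2=\sum_\beta\beta!\,|f_\beta|^2$. For $f$ homogeneous of degree $m$, we have
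$$\max_{\|\xi\|=1}|f(\xi)|^2\le\frac{\|f\|^2}{m!},\qquad\sum_j\|\partial_jf\|^2=m\|f\|^2,$$
$$\|(x^*\xi)f\|^2=\|x\|^2\|f\|^2+\Bigl\|\sum_jx_j\partial_jf\Bigr\|^2 .$$
The first relation is the Cauchy–Schwarz inequality. The others hold because $\partial_j$ is adjoint to multiplication by $\xi_j$.

Write $\xi=(\xi_0,\xi')$ and expand
$$\prod_{i=1}^n\bigl(\xi_0+\sqrt\theta X_i^*\xi'\bigr)=\sum_{m=0}^n\theta^{m/2}\xi_0^{n-m}f_{n,m}(\xi').$$
Then $f_{n,0}=1$ and $f_{n,m}=f_{n-1,m}+(X_n^*\xi')f_{n-1,m-1}$. In the squared norm of this sum, the cross term has conditional mean zero. The two identities above and the assumptions on $X_n$ give
$$\mathbf E\|f_{n,m}\|^2\le\mathbf E\|f_{n-1,m}\|^2+(\kappa+m-1)\,\mathbf E\|f_{n-1,m-1}\|^2 .$$
By induction, $\mathbf E\|f_{n,m}\|^2\le\binom nm(\kappa)_m$, where $(\kappa)_m=\kappa(\kappa+1)\cdots(\kappa+m-1)$. Proposition 4 now gives
$$\mathbf Ee^{nL_\theta}\le\sum_{m=0}^n\theta^m\frac{(n-m)!}{n!}\mathbf E\|f_{n,m}\|^2\le\sum_{m\ge0}\frac{(\kappa)_m}{m!}\theta^m=(1-\theta)^{-\kappa}.\qquad\square$$

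**Corollary 5.** *Let $q\in K$, and let $X:K\to\mathbb C^k$ be affine with $X(q)=0$. Assume the following.*

*(a) $\int XX^*dP\preceq I$ for every law $P$ on $K$ with mean $q$.*

*(b) Every $p\in K$ has a common decomposition $(a_j,b_j,v_j)$ with $q$, with all $b_j>0$, that has the following property. For all real numbers $\psi_j$ there is a vector $\xi$ with $\|\xi\|^2=\sum b_j\psi_j^2$ such that $\psi=\xi^*\binom1X$ satisfies*
$$\int|1-\psi|^2dQ\le\sum_ja_j(1-\psi_j)^2\quad\text{for every law $Q$ on $K$ with mean $p$.}$$

*Then this decomposition attains $D_M(p\|q)$. For i.i.d. data in $K$ with mean $q$ and $\mathbf E\|X(Z)\|^2\le\kappa$, we have*
$$\mathbf E\exp\bigl(\theta nD_M(\bar Z_n\|q)\bigr)\le(1-\theta)^{-\kappa},\qquad0<\theta<1,\tag{5}$$
*and (2) holds with $c=c(\kappa,\alpha)$.*

*Proof.* The minimum of $b|\psi|^2+a|1-\psi|^2/s$ over $\psi$ is $ab/(a+sb)$, and
$$\int_0^\infty\Bigl(\frac1{1+s}-\sum_j\frac{a_jb_j}{a_j+sb_j}\Bigr)ds=\sum_ja_j\log\frac{a_j}{b_j}.$$
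Let $Q,P$ be any finitely supported laws with means $p,q$. Assumption (b) bounds (4) from above. Assumption (a) gives $\|\xi\|^2\ge\int|\psi|^2dP$ for every $\xi$, so pointwise minimisation bounds (4) from below. By (3),
$$\sum_ja_j\log\frac{a_j}{b_j}\le L(Q\circ X^{-1})\le\mathrm{KL}(Q\|P).$$
This proves the first claim. For (5), let $Q$ be the empirical law and apply Theorem 3. Markov's inequality with $\theta=1-\kappa/c$ gives (2). $\square$

**Remark 6.** The squared norm of a product of linear forms is the permanent of their Gram matrix. Its comparison with values of the product goes back to Marcus and Newman (1962); see also Arias-de-Reyna (1998). Differentiating an interpolation inequality at the boundary of the strip is the device used by Sutter, Berta and Tomamichel (2017) for trace inequalities.

To describe the sets (1) explicitly, we use a standard estimate. If $\mathrm{KL}(Q\|P)\le\varepsilon$, $|y|\le1$ and $\int y\,dP=0$, then
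$$\int y\,dQ\le\Bigl(2\varepsilon\int y^2dQ\Bigr)^{1/2}+\varepsilon.\tag{6}$$
Indeed, for $0<\lambda<1$ we have $\varepsilon\ge\int\log(1+\lambda y)\,dQ\ge\lambda\int y\,dQ-\frac{\lambda^2}{2(1-\lambda)}\int y^2dQ$, and we optimise over $\lambda$.

## 3 Confidence sets for directional data

In this section, $M=S^k$. For $\|q\|<1$, a line through $p$ and $q$ meets the sphere in two points $v_\pm$. Write $p=a_+v_++a_-v_-$ and $q=b_+v_++b_-v_-$ as convex combinations.

**Theorem 7.** *Let $Z_1,\dots,Z_n$ be i.i.d. in the closed unit ball of $\mathbb R^{k+1}$.*

*(i) For $\|q\|<1$, we have $D_M(p\|q)=a_+\log\frac{a_+}{b_+}+a_-\log\frac{a_-}{b_-}$.*

*(ii) Inequality (5) holds with $q=\mathbf EZ$ and $\kappa=1$. Hence $\mathcal M_n(c(1,\alpha))$ is a $(1-\alpha)$-confidence set for $\mu$.*

*(iii) Put $\varepsilon=c(1,\alpha)/n$ and $R=\|\bar Z_n\|$. If $R^2\ge2\varepsilon$, then every point of this set makes an angle $\varphi<\pi/2$ with $\bar Z_n$, and*
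$$R\sin\varphi\le\sqrt{2\varepsilon(1-R^2\cos^2\varphi)}+\varepsilon .$$

*Proof.* If $\|\mathbf EZ\|=1$, then $Z$ is constant and (ii) is trivial. For $\|q\|<1$, put $X(z)=(z-q)/\sqrt{1-\|q\|^2}$. Every law on the ball with mean $q$ has $\int\|X\|^2dP\le1$. This gives (a) of Corollary 5, and $\kappa=1$.

For (b), let $e$ be a unit vector along the line, and put $y(z)=\langle e,X(z)\rangle$. Choose $\psi=\xi_0+\xi_1y$ with $\psi(v_\pm)=\psi_\pm$. Under the weights $b_\pm$, the function $y$ has mean $0$ and variance $1$, so $\xi_0^2+\xi_1^2=\sum b_\pm\psi_\pm^2$. If $Q$ has mean $p$, then $\int y\,dQ=\sum a_\pm y(v_\pm)$ and
$$\int y^2dQ\le\int\|X\|^2dQ\le\frac{1-2\langle p,q\rangle+\|q\|^2}{1-\|q\|^2}=\sum a_\pm y(v_\pm)^2 .$$
Since $(1-\psi)^2$ is a convex quadratic function of $y$, condition (b) follows. This proves (i) and (ii).

For (iii), let $Q,P$ have means $\bar Z_n,q$ and satisfy $\mathrm{KL}(Q\|P)<\varepsilon$. Pinsker's inequality gives $\|\bar Z_n-q\|<\sqrt{2\varepsilon}\le R$, so $\langle q,\bar Z_n\rangle>0$. Let $\nu=q/\|q\|$, and choose a unit vector $e\perp\nu$ with $\langle e,\bar Z_n\rangle=R\sin\varphi$. Apply (6) to $y=\langle e,\cdot\rangle$, using $\int y^2dQ\le1-\int\langle\nu,z\rangle^2dQ\le1-R^2\cos^2\varphi$. $\square$

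**Remark 8.** The statistic $\|p-q\|^2/(1-\|q\|^2)$ of Hotz and Kelma is Pearson's statistic for the weights $a_\pm,b_\pm$. It therefore agrees with $2D_M$ to second order. Their threshold $1/\alpha$ becomes $2c(1,\alpha)$: about $11.5$ instead of $20$ for $\alpha=0.05$, and $15.3$ instead of $100$ for $\alpha=0.01$.

Dimension-free exponential bounds for the norm $\|\bar Z_n-\mathbf EZ\|$ are due to Pinelis (1994), and Martinez-Taboada and Ramdas (2024) give a version with empirical variance. Theorem 7 has the best exponent for every pair $p,q$. For the circle, see also Hotz, Kelma and Wieditz (2016).

## 4 Confidence sets for data on projective spaces and Grassmann manifolds

Let $M$ be $\mathbb R\mathrm P^d$ or $\mathbb C\mathrm P^d$ in the Veronese–Whitney embedding, that is, the set of orthogonal projections of rank one and size $d+1$. Then $K$ consists of the positive semidefinite matrices of trace one.

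For invertible $q\in K$, diagonalise $q^{-1/2}pq^{-1/2}=\sum_jh_jf_jf_j^*$ in an orthonormal basis. Put
$$b_j=f_j^*qf_j,\qquad a_j=h_jb_j,\qquad v_j=b_j^{-1}q^{1/2}f_jf_j^*q^{1/2}.\tag{7}$$
This common decomposition is the *reverse test* of Matsumoto (2013), who showed that it is optimal. Its value is the relative entropy of Belavkin and Staszewski (1982),
$$D_M(p\|q)=\operatorname{tr}\bigl(p\log(p^{1/2}q^{-1}p^{1/2})\bigr).$$
For singular $q$, one restricts to the range of $q$ if it contains the range of $p$. Otherwise the divergence is infinite.

**Theorem 9.** *Let $Z_1,\dots,Z_n$ be i.i.d. in $K$ with mean $q$. Then (5) holds with $\kappa=\operatorname{tr}(q^{-1}\mathbf EZ^2)-1$, the inverse being taken on the range of $q$. In particular:*

*(i) For data on $\mathbb R\mathrm P^d$ or $\mathbb C\mathrm P^d$, the set $\mathcal M_n(c(d,\alpha))$ is a $(1-\alpha)$-confidence set for $\mu$.*

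*(ii) Embed the Grassmann manifold of $m$-dimensional subspaces, $m\le d$, by $1/m$ times the orthogonal projection. For data on it, (2) holds with the above divergence and $c=c(\frac{d+1}m-1,\alpha)$. Projecting the resulting region onto the Grassmann manifold gives a $(1-\alpha)$-confidence set for the extrinsic mean set.*

*Proof.* The range of $Z$ lies in that of $q$ almost surely, so we may assume that $q$ is invertible. Put $X(z)=(z-q)q^{-1/2}$, a vector for the Frobenius inner product. For $z\in K$ and any matrix $B$, the Cauchy–Schwarz inequality gives
$$|\operatorname{tr}(zB)|^2\le\operatorname{tr}(zBB^*).\tag{8}$$
With $B=q^{-1/2}C^*$, we have $\langle C,X(z)\rangle=\operatorname{tr}((z-q)B)$. By (8), its variance under any law with mean $q$ is at most $\operatorname{tr}(qBB^*)=\|C\|_F^2$. This is (a) of Corollary 5.

For (b), use the decomposition (7) and put
$$\Psi=\sum_j\psi_jf_jf_j^*,\qquad B=q^{-1/2}\Psi q^{1/2},\qquad\xi_0=\sum_jb_j\psi_j,\qquad C=q^{1/2}(\Psi-\xi_0I).$$
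Then $\psi(z)=\xi_0+\langle C,X(z)\rangle=\operatorname{tr}(zB)$ and $\xi_0^2+\|C\|_F^2=\sum b_j\psi_j^2$. If $Q$ has mean $p$, then (8) gives
$$\int|1-\psi|^2dQ\le\operatorname{tr}\bigl(p(I-B)(I-B)^*\bigr)=\sum_ja_j(1-\psi_j)^2 .$$

Finally, $\mathbf E\|X(Z)\|_F^2=\operatorname{tr}(q^{-1}\mathbf EZ^2)-1$. If $mZ$ is a projection, then $\mathbf EZ^2=q/m$, so this is at most $\frac{d+1}m-1$. $\square$

**Remark 10.** If $Z$ is supported on $d+1$ orthogonal axes, the bound is the multinomial inequality of Agrawal (2020), which Guo and Richardson (2021) refined. Theorem 9 shows that Agrawal's inequality holds unchanged for every distribution on projective space, although $\bar Z_n$ then varies in a space of dimension of order $d^2$. An asymptotic large deviation interpretation of the Belavkin–Staszewski entropy is given by Ruibal Ortigueira et al. (2025).

## 5 Confidence sets for subspaces of any dimension and for frames

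Now let $M$ be the set of all real, or all complex, orthogonal projections of size $N$. Then $K=\{z:0\preceq z\preceq I\}$. We have no formula like (7) here, and instead construct a nearly optimal decomposition from the sample.

**Theorem 11.** *There is an absolute constant $C$ such that i.i.d. data in $K$ satisfy*
$$\mathbf E\exp\bigl(\theta nD_M(\bar Z_n\|\mathbf EZ)\bigr)\le\exp\frac{CN}{(1-\theta)^2},\qquad0<\theta<1,$$
*for every $n$, and such that (2) holds with $c=\log\frac1\alpha+C(N+N^{1/3}\log^{2/3}\frac1\alpha)$.*

For the proof, we make the divergence homogeneous. Put $\tilde z=z\oplus(I-z)$. Let $\mathcal V$ be the space of self-adjoint block matrices $x=x_1\oplus x_2$ for which $x_1+x_2$ is a multiple of $I$. We write $x_1+x_2=\mathrm m(x)I$ and call $\mathrm m(x)$ the mass of $x$. The positive semidefinite elements of $\mathcal V$ form the cone $\mathcal K=\{t\tilde z:t\ge0,\ z\in K\}$.

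Let $\phi(r)=r\log r-r+1$. For $x,y\in\mathcal K$, let $D(x\|y)$ be the infimum of $\sum b_j\phi(a_j/b_j)$ over all representations $x=\sum a_j\tilde v_j$, $y=\sum b_j\tilde v_j$ with nonnegative weights. Then $D(\tilde p\|\tilde q)=D_M(p\|q)$. The function $D$ is positively homogeneous and subadditive in the pair $(x,y)$, and
$$D(ax\|bx)\le b\,\phi(a/b)\,\mathrm m(x)\le\frac{(a-b)^2}b\mathrm m(x),\qquad D(0\|x)\le\mathrm m(x).\tag{9}$$
The following estimate contains all the geometry we need. It allows $x$ to be singular.

**Proposition 12.** *There is an absolute constant $C_0$ with the following property. If $x,u\in\mathcal K$, if $A=x+u$ is invertible, and if $\Delta\in\mathcal V$ satisfies $\pm\Delta\preceq A/100$, then*
$$D(x\|A+\Delta)\le C_0\bigl(\mathrm m(u)+\operatorname{tr}(\Delta A^{-1}\Delta)\bigr).$$

*Proof.* **Reductions.** Write $\Delta=\tau A+\Delta'$ with $\mathrm m(\Delta')=0$. Then $|\tau|\le1/100$, and
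$$\operatorname{tr}(\Delta A^{-1}\Delta)=\tau^2N\mathrm m(A)+\operatorname{tr}(\Delta'A^{-1}\Delta').$$
By subadditivity,
$$D(x\|A+\Delta)\le D\bigl(\tfrac12x\,\|\,(\tfrac12+\tau)x\bigr)+D\bigl(0\,\|\,(\tfrac12+\tau)u\bigr)+\tfrac12D(x\|A+2\Delta').$$
The first two terms sum to at most $4\tau^2\mathrm m(x)+\mathrm m(u)$. So it suffices to treat $\Delta=H\oplus(-H)$ with $\pm\Delta\preceq A/25$.

Put $\sigma=\mathrm m(u)+\operatorname{tr}(\Delta A^{-1}\Delta)$ and $\lambda=10^5\sigma$. We may assume $\sigma>0$. If $\mathrm m(x)\le4\lambda$, the claim follows from
$$D(x\|A+\Delta)\le D(x\|\tfrac12x)+D(0\|A+\Delta-\tfrac12x)\le\mathrm m(x)+\mathrm m(u).$$
Otherwise rescale so that $x=\tilde p$ has mass one and $\lambda<1/4$. Write $u=u_1\oplus u_2$ and $A=A_1\oplus A_2$, and note that $u_1,u_2\preceq\lambda I$.

Let $F_0,G,F_1$ be the spectral projections of $p$ for $[0,\lambda)$, $[\lambda,1-\lambda]$ and $(1-\lambda,1]$. Put $v=p(I-p)G$, and invert $v$ on the range of $G$. Since $A_1\preceq p+\lambda I$ and $A_2\preceq I-p+\lambda I$, we have $v^{-1}\preceq2(A_1^{-1}+A_2^{-1})$. Hence $\|v^{-1/2}HG\|_F^2\le2\sigma$.

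Diagonalise $v^{-1/2}Hv^{-1/2}$ on the range of $G$, with eigenvalues $\varepsilon_j$. As in (7), we get rank-one projections $\pi_j$ and weights $b_j>0$ with
$$v=\sum b_j\pi_j,\qquad GHG=\sum b_j\varepsilon_j\pi_j,\qquad\sum b_j\varepsilon_j^2\le2\sigma .$$
As $v\succeq\lambda G/2$, we also have $|\varepsilon_j|\le\sqrt{4\sigma/\lambda}\le1/112$. Let $J=\{j:|\varepsilon_j|>\sqrt\sigma\}$, so that $\sum_Jb_j\le2$. We split $H$ into three parts, and use a separate portion of $x$ for each.

**The indices outside $J$.** Put $H_0=\sum_{j\notin J}b_j\varepsilon_j\pi_j$. Then $\pm H_0\preceq\sqrt\sigma\,v$, so $z^\pm=p\pm H_0/\sqrt\sigma$ lie in $K$. In $x/4=\frac18(\tilde z^++\tilde z^-)$, change the weights to $\frac18\pm\frac12\sqrt\sigma$. This adds $H_0\oplus(-H_0)$, and by (9) it costs at most $8\sigma$.

**The indices in $J$.** Put $H_1=GHG-H_0$. The points
$$z_j^-=(I-\pi_j)p(I-\pi_j),\qquad z_j^+=z_j^-+\pi_j$$
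lie in $K$ and satisfy $\tilde z_j^\pm\preceq2x+3(\pi_j\oplus\pi_j)$. Since $v\oplus v\preceq x$, it follows that
$$x_J=\tfrac1{56}\sum_{j\in J}b_j(\tilde z_j^++\tilde z_j^-)\preceq x/4 .$$
Change the weights to $b_j(\frac1{56}\pm\varepsilon_j)$. This adds $H_1\oplus(-H_1)$, and it costs at most $224\sum b_j\varepsilon_j^2\le448\sigma$.

**The remainder $H_2=H-GHG$.** Put
$$p'=pF_0+\lambda G+\bigl(p-(1-2\lambda)I\bigr)F_1,\qquad x'=p'\oplus(2\lambda I-p').$$
Then $x'\in\mathcal K$, $x'\preceq x$ and $\mathrm m(x')=2\lambda$. We claim that
$$y'=\tfrac14x'+u+\bigl(H_2\oplus(-H_2)\bigr)\succeq0.\tag{10}$$
By the symmetry between $p$ and $I-p$, it is enough to check the first block.

Let $\xi^*(p'+u_1)\xi\le1$, and split $\xi=\xi_0+\xi_G+\xi_1$ according to $F_0,G,F_1$. Then
$$\xi_0^*p\xi_0+\lambda\|\xi-\xi_0\|^2+\xi^*u_1\xi\le1.$$
This implies $\xi_0^*A_1\xi_0\le2$ and $\xi_1^*A_2\xi_1\le2$. Since $\|HA_l^{-1/2}\|_F^2\le\sigma$ for $l=1,2$, both $\|H\xi_0\|^2$ and $\|H\xi_1\|^2$ are at most $2\sigma$. Hence
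$$|\xi^*H_2\xi|\le|\xi_0^*H\xi_0|+|\xi_1^*H\xi_1|+2\bigl(\|H\xi_0\|+\|H\xi_1\|\bigr)\|\xi-\xi_0\|\le\tfrac4{25}+4\sqrt{2\sigma/\lambda}<\tfrac14 .$$
This proves (10). By (9), $D(\frac12x'\|\frac14x'+y')\le\lambda+\sigma$.

The unused portion $x-x/4-x_J-x'/2$ lies in $\mathcal K$ and is paired with itself at no cost. The four pairs add up to $(x,A+\Delta)$, which finishes the proof. $\square$

*Proof of Theorem 11.* Let $P$ be the law of $Z$ and $q=\mathbf EZ$. On the eigenspaces of $q$ for the eigenvalues $0$ and $1$, the matrix $Z$ agrees with $q$ almost surely. We remove these eigenspaces and assume that $\tilde q$ is invertible. Then
$$T=nD_M(\bar Z_n\|q)=D\Bigl(\sum_i\tilde Z_i\,\Big\|\,n\tilde q\Bigr)$$
is bounded, by (9).

Let $\mathbf Q$ be the law of the sample with density $e^{\theta T}/\mathbf Ee^{\theta T}$ with respect to $P^n$. Under $\mathbf Q$, let $r_i$ be the $P$-density of $Z_i$ given $Z_1,\dots,Z_{i-1}$, and let $\mathbf E_i$ be the corresponding conditional expectation. The chain rule for relative entropy gives
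$$\log\mathbf Ee^{\theta T}=\theta\,\mathbf E_{\mathbf Q}T-h,\qquad h=\mathrm{KL}(\mathbf Q\|P^n)=\mathbf E_{\mathbf Q}\sum_i\int\phi(r_i)\,dP.\tag{11}$$
We will show that, for an absolute constant $C_1\ge1$ and every $0<\delta\le1/4$,
$$\mathbf E_{\mathbf Q}T\le(1+C_1\delta)h+C_1N/\delta^2.\tag{12}$$
The idea is that the weights $1/r_i(Z_i)$ nearly turn the sample sum into $n\tilde q$, at expected cost $h$. We reduce these weights slightly, so that Proposition 12 applies to the remaining error.

**Weights.** Put $\eta=\delta/1000$ and $R_0^\pm=\eta n\tilde q$. Let $\chi_i$ be the indicator function of $\{r_i\ge1/2\}$. Define recursively
$$s_i(z)=\eta^{-1}\sum_\pm\operatorname{tr}\bigl((R_{i-1}^\pm)^{-1}\tilde z\bigr),\qquad w_i=\frac1{r_i+\delta(1-\chi_i)+s_i},$$
$$Y_i=w_i(Z_i)\tilde Z_i-\int r_iw_i\tilde z\,dP,\qquad R_i^\pm=R_{i-1}^\pm\mp Y_i+4\,\mathbf E_i\bigl[Y_i(R_{i-1}^\pm)^{-1}Y_i\bigr].$$
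Then $\mathbf E_iY_i=0$, $r_iw_i\le1$ and $w_i\le1/\delta$.

Suppose that $R_{i-1}^\pm$ are positive definite, and let $R$ be either of them. The choice of $s_i$ gives $w_i(z)\tilde z\preceq\eta R$ for all $z$. Thus $\hat Y=R^{-1/2}Y_iR^{-1/2}$ has operator norm at most $\eta$, and
$$V:=4\,\mathbf E_i\hat Y^2\preceq4\,\mathbf E_i\bigl(w_i(Z_i)R^{-1/2}\tilde Z_iR^{-1/2}\bigr)^2\preceq4\eta R^{-1/2}\tilde qR^{-1/2}.\tag{13}$$
The updated matrix is $R^{1/2}(I-B)R^{1/2}$ with $B=\pm\hat Y-V\preceq I/2$, so it is positive definite. Since $(I-B)^{-1}\preceq I+B+2B^2$ and $V\preceq4\eta^2I$, we get
$$\mathbf E_i(I-B)^{-1}\preceq I-\tfrac12V+2V^2\preceq I .$$
It follows that $\mathbf E_{\mathbf Q}(R_i^\pm)^{-1}\preceq(\eta n\tilde q)^{-1}$ for all $i$. Using also $\phi(1/2)>1/7$, we obtain
$$\Gamma:=\mathbf E_{\mathbf Q}\sum_i\int s_i\,dP\le\frac{4N}{\eta^2},\qquad\beta:=\mathbf E_{\mathbf Q}\sum_i\int(1-\chi_i)\,dP\le7h.\tag{14}$$

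Put $Y=\sum_iY_i$. From $R_n^\pm\succeq0$ and (13), we have $\pm Y\preceq5\eta n\tilde q$. Moreover, $r_iw_i^2\le1/\delta$ and $\tilde z^2\preceq\tilde z$, so orthogonality of martingale increments gives
$$\mathbf E_{\mathbf Q}\operatorname{tr}(Y\tilde q^{-1}Y)\le2Nn/\delta.\tag{15}$$

**Decomposition.** Outside integrals, $w_i$ and $\chi_i$ are now evaluated at $Z_i$. Put
$$W=\sum_iw_i\tilde Z_i,\qquad U=\sum_i\int(1-r_iw_i)\tilde z\,dP,\qquad x=\delta\sum_i\chi_iw_i\tilde Z_i,\qquad A=\delta(W+U).$$
These all lie in $\mathcal K$, as does $u=A-x$. Since $W+U=n\tilde q+Y$, we have
$$\sum_i\tilde Z_i=\sum_i(1-\delta\chi_iw_i)\tilde Z_i+x,\qquad n\tilde q=(1-\delta)W+(1-\delta)U+(A-Y).$$
By subadditivity and (9),
$$T\le\sum_i(1-\delta)w_i\,\phi\Bigl(\frac{1/w_i-\delta\chi_i}{1-\delta}\Bigr)+\mathrm m(U)+D(x\|A-Y).\tag{16}$$

We bound the summands first. For $t\ge1/2$, we have $(1-\delta)\phi(\frac{t-\delta}{1-\delta})\le(1+4\delta)\phi(t)$. Indeed, both sides and their first derivatives vanish at $t=1$, and their second derivatives are ordered. For every $t>0$, we also have $(1-\delta)\phi(\frac t{1-\delta})\le\phi(t)+2\delta t$. So the $i$-th summand in (16) is at most
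$$(1+4\delta)w_i\phi(1/w_i)+2\delta(1-\chi_i).$$
Furthermore,
$$rw\,\phi(1/w)+1-rw=\phi(r)+r\log\frac1{rw}\le\phi(r)+\frac1w-r .$$
Hence the first two terms of (16) have total expectation at most $(1+4\delta)(h+\delta\beta+\Gamma)+\delta\beta$.

For the last term, note that $A\succeq\delta n\tilde q/2$, and therefore $\pm Y\preceq A/100$. Also,
$$\mathbf E_{\mathbf Q}\mathrm m(u)=\delta\,\mathbf E_{\mathbf Q}\sum_i\int(1-\chi_ir_iw_i)\,dP\le\delta(\beta+2\Gamma).$$
Proposition 12 and (15) give
$$\mathbf E_{\mathbf Q}D(x\|A-Y)\le C_0\bigl(\delta\beta+2\delta\Gamma+4N/\delta^2\bigr).$$
Together with (14), these bounds prove (12).

Now take $\delta=(1-\theta)/(4C_1)$. Then $\theta(1+C_1\delta)\le1$, and (11) gives the moment bound. Markov's inequality with $1-\theta=\min\{\frac12,(N/\log\frac1\alpha)^{1/3}\}$ gives the stated threshold, after enlarging $C$. $\square$

**Corollary 13.** *Let $M$ be the Stiefel manifold of orthonormal $m$-frames in $\mathbb R^k$ or $\mathbb C^k$. The conclusions of Theorem 11 hold for its divergence $D_M$, with $N=k+m$. For the orthogonal and unitary groups, the order $N$ is optimal.*

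*Proof.* The convex hull of $M$ is the unit ball of the operator norm. The affine map
$$z\mapsto\frac12\begin{pmatrix}I&z\\z^*&I\end{pmatrix}$$
sends this ball to matrices between $0$ and $I$. Taking twice the upper right block is an affine left inverse, and it maps all such matrices into the ball. The divergence is therefore preserved. The last claim is Proposition 2 with $k=m$. $\square$

**Remark 14.** The matrix Chernoff bounds of Ahlswede and Winter (2002) and Tropp (2012) control an extreme eigenvalue at a cost of only $\log N$. Theorem 11 controls the whole matrix with the best exponent, and for this a cost of order $N$ is unavoidable. Deriving concentration from the chain rule follows Marton (1986). The matrices $R_i^\pm$ adapt the barrier method of Batson, Spielman and Srivastava (2012), which Srivastava and Vershynin (2013) applied to random samples.

## 6 Application to shape spaces

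Planar similarity shapes are points of a complex projective space. Projective shapes with a fixed frame and one further landmark are points of a real one. For concentrated data, the lower eigenvalues of $\bar Z_n$ and their eigenvectors describe the sample covariance in the tangent space. The sets (1) use this information automatically.

Let $\hat\lambda_0>\hat\lambda_1\ge\dots\ge\hat\lambda_d$ be the eigenvalues of $\bar Z_n$, and put $\gamma=\hat\lambda_0-\hat\lambda_1$. Let $e$ be a leading unit eigenvector, so that $[e]$ is the extrinsic sample mean. Write $\Lambda$ for the restriction of $\bar Z_n$ to $e^\perp$, and $\mathbb B$ for the closed unit ball of $e^\perp$.

**Proposition 15.** *Let $M$ be $\mathbb R\mathrm P^d$ or $\mathbb C\mathrm P^d$, and suppose that $\varepsilon=c(d,\alpha)/n\le\gamma^2/8$. Represent a point of $\mathcal M_n(c(d,\alpha))$ by a unit vector $\nu=e\cos\varphi+t$, with $t\perp e$ and $0\le\varphi\le\pi/2$. Then $\sin\varphi\le\sqrt{2\varepsilon}/\gamma$,*
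$$(\hat\lambda_0-\Lambda)t\in\sqrt{2\varepsilon}\,\Lambda^{1/2}\mathbb B+\frac{3\varepsilon}\gamma\mathbb B,\tag{17}$$
*and*
$$\gamma\sin\varphi\cos\varphi\le\sqrt{2\varepsilon(\hat\lambda_1+\sin^2\varphi)}+\varepsilon/2.\tag{18}$$

*Proof.* There are laws $Q,P$ on $M$ with means $\bar Z_n,q$ and $\mathrm{KL}(Q\|P)<\varepsilon$ such that $\nu$ is a leading eigenvector of $q$. The function $z\mapsto e^*ze-\nu^*z\nu$ is bounded by $\sin\varphi$ in absolute value. It is at least $\gamma\sin^2\varphi$ at $\bar Z_n$ and at most $0$ at $q$. Pinsker's inequality gives the first claim, and hence $\cos\varphi\ge\sqrt3/2$.

For a unit vector $w\perp\nu$, the function $y(z)=2\operatorname{Re}(w^*z\nu)$ satisfies $y(q)=0$, $|y|\le1$ and $y^2\le4w^*zw$. Apply (6) and adjust the phase of $w$. For all $w\perp\nu$, this gives
$$|w^*\bar Z_n\nu|\le\sqrt{2\varepsilon\,w^*\bar Z_nw}+\varepsilon\|w\|/2 .$$
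Take $w=a\cos\varphi-(t^*a)e$, where $a\perp e$ is a unit vector. Then $w\perp\nu$, $\|w\|\le1$, and
$$\cos\varphi\,|a^*(\hat\lambda_0-\Lambda)t|\le\sqrt{2\varepsilon(a^*\Lambda a\cos^2\varphi+\sin^2\varphi)}+\varepsilon/2 .$$
Choosing $a$ parallel to $t$ gives (18). Dividing by $\cos\varphi$ and using the first claim gives
$$|a^*(\hat\lambda_0-\Lambda)t|\le\sqrt{2\varepsilon\,a^*\Lambda a}+3\varepsilon/\gamma .$$
This is (17), expressed through support functions. $\square$

Thus the confidence set lies in an ellipsoid with semi-axes $\sqrt{2\varepsilon\hat\lambda_j}/(\hat\lambda_0-\hat\lambda_j)$, enlarged by a ball of radius $3\varepsilon/\gamma^2$.

Hotz and Kelma consider $n=100$ projective shapes in $\mathbb R\mathrm P^2$. They report a confidence ball of Frobenius radius $0.3713$, which corresponds to $\alpha=0.05$. Their printed sample mean has $\hat\lambda_1<0.006$ and $\gamma>0.98$. Since $c(2,0.05)<7.7$, we have $\varepsilon<0.077$ and $\sin\varphi<0.41$.

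As functions of $\sin\varphi$, the left side of (18) is concave and the right side is convex. The inequality fails at $0.09$ and at $0.41$, and hence everywhere in between. So $\sin\varphi<0.09$, and the new set lies within Frobenius distance $\sqrt2\cdot0.09<0.13$ of the extrinsic sample mean. It uses the same statistic and has the same coverage guarantee.

## 7 Discussion and outlook

We have proved finite-sample inequalities with the best possible exponent for sample means on spheres, projective spaces, the set of all orthogonal projections, and Stiefel manifolds. The thresholds do not grow with $n$. On spheres they do not grow with the dimension either, and for matrices they grow only linearly with the size.

The optimality concerns the exponent and the order of the threshold, for procedures that use only $\bar Z_n$. At a fixed level, the sets need not be asymptotically as small as those from the central limit theorem. For that aim, see Ramdas and Martinez-Taboada (2026) on Euclidean means, and Miyazaki (2026) on Fréchet mean sets with asymptotic coverage.

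Two questions remain open. First, our proof of Theorem 11 gives a constant too large for numerical work, and we do not know whether (5) holds there with $\kappa=N$. Second, for subspaces of a fixed dimension $m>1$, Theorems 9 and 11 both give valid confidence sets, but they use the divergences of larger convex bodies. A threshold of order $d$ for the divergence of the Grassmann manifold itself has not been proved here.
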